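# Exact Local Asymptotic Minimax Estimation and Consistent Model Selection for Marginal Generalized Additive Models

Claude

*Autonomous unpublished manuscript*

We determine the local asymptotic minimax $L_2$ risk, including its constant, for the generalized additive model with clustered responses when only the conditional mean is modeled. The cluster size and the set of nonzero components are fixed, these components are separated from zero, and each has its own integer Sobolev smoothness of at least two. We assume a compatibility condition on the design, a nondegenerate conditional covariance, and slightly more than two conditional moments. With $n$ clusters, the number $d$ of covariates may satisfy $\log d=o(n/\log^4n)$. A single spline procedure selects the correct model and estimates each component at its own optimal rate. If the within-cluster covariance is a continuous function of the relevant covariates and finitely many prespecified ones, the same procedure attains the exact bound without knowing the covariance or the smoothness. Covariates from one cluster need not have a joint density. We evaluate the constant for regular designs with time-varying, cluster-level, or scheduled covariates. An example with a lagged covariate shows that correlation can make it impossible to estimate one component as well as if the others were known.

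KEY WORDS: Adaptive estimation; Longitudinal data; Model selection; Oracle property; Pinsker constant; Polynomial spline.

## 1. INTRODUCTION

Marginal models describe the mean of repeated measurements and leave their joint distribution unspecified. Combined with an additive predictor, they allow nonlinear covariate effects for both continuous and discrete outcomes. The usual reason for modeling the within-cluster correlation is to gain efficiency. For a fixed cluster size, however, this gain affects only the constant in the risk. A rate of convergence therefore cannot show whether a procedure has used the correlation fully.

Xue, Qu, and Zhou (2010) studied this model through a penalized quadratic inference function (QIF). For a fixed number of components with $r\ge2$ derivatives, they proved that a local minimizer has squared error $O_p(n^{-2r/(2r+1)})$ and removes the zero components. Their number of knots depends on $r$. Wang et al. (2014) obtained rates for a diverging number of covariates, and Ma (2012) treated large clusters. Cheng, Zhou, and Huang (2014) and Cheng, Honda, and Li (2016) attained efficiency bounds for the finite-dimensional parameters of related models. For the curves themselves, Wang (2003) and Carroll et al. (2009) showed how the true covariance reduces the variance of kernel estimators. Chen, Fan, and Jin (2008) proved linear minimax efficiency for a single curve. None of these results gives the smallest integrated risk over all estimators.

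For independent data, such bounds go back to Pinsker (1980). Golubev (1991) and Efromovich (1996) developed local versions for likelihood models. Horowitz, Klemelä, and Mammen (2006) showed that an additive component has the same minimax constant as if the other components were known. The closest result to ours is that of Gregory, Mammen, and Wahl (2016, thm. 4), who extended this conclusion to sparse high-dimensional models. Their sparsity may grow, but they assume independent observations, the identity link, homoscedastic Gaussian errors, and a given Sobolev class.

In this article we replace the rate in the theorem of Xue, Qu, and Zhou (2010) by matching upper and lower bounds on the risk. The main result, Theorem 3, identifies a sequence $R_{n,A}$ that no estimator of a set $A$ of components can improve upon in the local asymptotic minimax sense. One estimator attains it for all $A$, all integer smoothness orders of at least two, and all Sobolev radii, and also selects the model consistently. We keep the cluster size and the relevant set fixed and impose the design, moment, and link conditions (C1)–(C4). Attainment also requires the covariance condition (C5), which for a fixed number of covariates amounts to continuity. To our knowledge, this is the first exact minimax result for the marginal generalized additive model with correlated data.

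The main difficulty is that covariates in a cluster are often tied to one another. A baseline variable is repeated, age advances by a fixed step, and one visit's exposure is the next visit's lagged exposure. The information operator then need not be a multiplication operator plus a compact one, so the usual reduction to a univariate problem can fail. We work with the whole operator. Theorem 4 evaluates the bound for designs with ties and fixed steps. Section 4.3 shows that the oracle principle of Horowitz, Klemelä, and Mammen (2006) can fail with lags.

Several ingredients are borrowed. Undersmoothing followed by resmoothing comes from Horowitz, Klemelä, and Mammen (2006) and Gregory, Mammen, and Wahl (2016). The duality between linear rules and Gaussian priors under several quadratic constraints is that of Juditsky and Nemirovski (2018), who proved optimality up to a logarithmic factor in a general Gaussian model. The information for conditional mean restrictions is due to Chamberlain (1987), and choosing among estimators on a held-out sample follows Nemirovski (2000).

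Section 2 introduces the model and the bound. Section 3 constructs the estimator and states the theorems. Section 4 works out examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. A MARGINAL GENERALIZED ADDITIVE MODEL AND ITS RISK BOUND

Let $(\mathbf Y_i,\mathbf X_i)$, $i=1,\ldots,n$, be independent copies of a cluster $(\mathbf Y,\mathbf X)$ of fixed size $m$. Here $\mathbf Y=(Y_1,\ldots,Y_m)^T$, $\mathbf X=(X_1,\ldots,X_m)$, and $X_j=(X_j^{(1)},\ldots,X_j^{(d)})\in[0,1]^d$. For a known inverse link $\mu$, the model is

$$E(Y_j\mid\mathbf X)=\mu\{\alpha(X_j)\},\qquad \alpha(x)=\alpha_0+\sum_{l=1}^d\alpha_l(x^{(l)}),\qquad \int_0^1\alpha_l=0. \tag{1}$$

No variance function is assumed.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Lebesgue $L_2$ norm or the operator norm. Additive functions $h$ always have centered components, so $\|h\|^2=\sum_{l\ge0}\|h_l\|^2$. Put $\|h\|_+=\sum_{l\ge0}\|h_l\|$ and $h(\mathbf X)=(h(X_1),\ldots,h(X_m))^T$. Scalar functions act on vectors coordinatewise. The projection $\Omega_A$ keeps the components of $h$ with index in $A$. The risk of an estimator $\bar\alpha$ under a law $P$ is

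$$\mathcal R_P(\bar\alpha,A)=E_P\|\Omega_A(\bar\alpha-\alpha)\|^2=\sum_{l\in A}E_P\|\bar\alpha_l-\alpha_l\|^2 .$$

The information depends on the unknown mean and covariance, so we work near a reference law $P^*$. Let $\alpha^*$ be its additive function, $S=\{l\ge1:\alpha_l^*\ne0\}$, $s=|S|$, and $\boldsymbol\Sigma^*=\operatorname{Var}_{P^*}(\mathbf Y\mid\mathbf X)$. Let $\mathcal H$ be the Hilbert space of additive functions whose components have indices in $S\cup\{0\}$. The information operator $\mathcal I$ on $\mathcal H$ is defined by

$$\langle h,\mathcal Ig\rangle=E\{h(\mathbf X)^T\mathbf w\,g(\mathbf X)\},\qquad \mathbf w=\boldsymbol\Delta(\boldsymbol\Sigma^*)^{-1}\boldsymbol\Delta,\qquad \boldsymbol\Delta=\operatorname{diag}[\dot\mu\{\alpha^*(\mathbf X)\}].$$

Fix integers $r_l\ge2$ and radii $L_l>0$ for $l\in S$. Call a finite family $(h^b)$ in $\mathcal H$ *admissible* if

$$\sum_b\|(h_l^b)^{(r_l)}\|^2\le L_l\qquad\text{for every }l\in S.$$

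For nonempty $A\subseteq S$, let $\mathbf G_A$ and $\mathbf G$ be the matrices with entries $\langle\Omega_Ah^b,\Omega_Ah^{b'}\rangle$ and $\langle h^b,\mathcal Ih^{b'}\rangle$. Define

$$R_{n,A}=\sup_{\text{admissible families}}\operatorname{tr}\{\mathbf G_A(\mathbf I+n\mathbf G)^{-1}\}. \tag{2}$$

The trace is the Bayes risk of the prior $\sum_b\theta_bh^b$, with independent standard normal $\theta_b$, in a Gaussian experiment with information $n\mathcal I$.

## 3. METHODOLOGY AND THEORY

We use polynomial splines of a fixed degree $p\ge1$ on $J$ equal subintervals of $[0,1]$. Let $\Pi_J$ be the $L_2$ projection onto these splines. It preserves integrals, and it acts on additive functions componentwise. Let $V_J(D)$ be the space of additive splines with an intercept and components indexed by $D$. Throughout,

$$k=\lceil\log n\rceil,\qquad N=\lceil n^{3/10}\rceil,\qquad \Pi=\Pi_N .$$

Divide the clusters into sets $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of sizes $n_1=n_3=\lfloor n/k\rfloor$ and $n_2=n-2n_1$.

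### 3.1 An Initial Estimator

Let $\Psi$ be an antiderivative of $\mu$, and let $[y]_\tau$ denote $y$ clipped to $[-\tau,\tau]$. For a set $\mathcal D$ of $n'$ clusters, consider the convex group lasso criterion (Yuan and Lin 2006)

$$\frac1{n'}\sum_{i\in\mathcal D}\sum_{j=1}^m\big[\Psi\{f(X_{ij})\}-[Y_{ij}]_\tau f(X_{ij})\big]+\lambda\|f\|_+,\qquad f\in V_J(D). \tag{3}$$

We minimize it twice.

1. Use all clusters, all covariates, and $(J,\tau,\lambda)=(k,k^2,k^{-1})$. Let $\widehat S$ contain the indices $l\ge1$ whose fitted component has norm above $k^{-1/2}$.
2. Use $\mathcal D_1$, $D=\widehat S$, and $(J,\tau,\lambda)=(N,n^{7/20},k^4n^{-7/20})$. Call the minimizer $\widetilde\alpha$.

The dimension $d$, and hence $P^*$, may depend on $n$. The following conditions concern $P^*$, and their constants are positive and do not depend on $n$.

(C1) The nonempty set $S$ and the function $\alpha^*$ do not depend on $n$, and $\log d=o(n/\log^4n)$. For $l\in S$, $\alpha_l^*$ has a square-integrable weak derivative of order $r_l\ge2$.

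(C2) Each $X_j^{(l)}$ has a density bounded by $c_2$. Moreover,

$$E|h(\mathbf X)|^2\ge c_1\Big(\sum_{l\in S\cup\{0\}}\|h_l\|\Big)^2\quad\text{whenever}\quad\sum_{l\notin S\cup\{0\}}\|h_l\|\le3\sum_{l\in S\cup\{0\}}\|h_l\|.$$

(C3) Almost surely, $\boldsymbol\Sigma^*\succeq c_3\mathbf I$ and $E(|\mathbf Y|^{2+\gamma}\mid\mathbf X)\le c_4$.

(C4) The function $\mu$ is twice continuously differentiable on $\mathbb R$, and $\dot\mu>0$.

Condition (C2) is the usual compatibility condition (Bühlmann and van de Geer 2011). It involves only the separate laws of $X_1,\ldots,X_m$, so their dependence is unrestricted. For a fixed model with $S$ nonempty, (C1) and (C2) follow from the smoothness and density conditions of Xue, Qu, and Zhou (2010). Condition (C3) is a conditional, and hence stronger, version of their moment condition.

Let $\delta_0=\frac12\min(c_3,\min_{l\in S}\|\alpha_l^*\|)$. For $0<\delta\le\delta_0$, the neighborhood $\mathcal P(\delta)$ consists of the laws $P$ that have the covariate distribution of $P^*$, satisfy (1) with $\alpha\in\mathcal H$, and obey

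$$\|(\alpha_l-\alpha_l^*)^{(r_l)}\|^2\le L_l\quad(l\in S),\qquad \|\alpha-\alpha^*\|_\infty\le\delta,$$

$$\|\operatorname{Var}_P(\mathbf Y\mid\mathbf X)-\boldsymbol\Sigma^*\|\le\delta,\qquad E_P(|\mathbf Y|^{2+\gamma}\mid\mathbf X)\le2c_4\quad\text{almost surely}.$$

No periodicity or other boundary condition is imposed.

**Theorem 1.** Under (C1)–(C4), there is a constant $C$ such that, for every $P\in\mathcal P(\delta_0)$, with probability at least $1-Ce^{-k^2}$,

$$\widehat S=S,\qquad\|\widetilde\alpha-\alpha\|\le Ck^4n^{-7/20},\qquad\|\widetilde\alpha-\alpha\|_\infty\le Ck^4n^{-1/5}.$$

The initial estimator is undersmoothed. The product of its two error bounds is $o(n^{-1/2})$, and so is the spline approximation error $N^{-2}$. For this reason one spline space, even with $p=1$, serves every smoothness order.

### 3.2 Covariance Weighting and Minimax Smoothing

*Covariance estimation.* Choose in advance a fixed finite set $S_0$, possibly empty, of further covariates that may affect the covariance. Partition the range of $(X_j^{(l)}:j\le m,\ l\in\widehat S\cup S_0)$ into cubes of side $1/k$. On each cube, let $\widehat{\boldsymbol\Sigma}$ be the empirical covariance matrix of the vectors $[\mathbf Y_i]_k$, $i\in\mathcal D_1$, whose covariates lie in that cube. Use the identity matrix if the cube is empty or if an eigenvalue falls outside $[1/k,k]$.

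*A weighted update.* Put $V=V_N(\widehat S)$, $\widetilde{\boldsymbol\Delta}_i=\operatorname{diag}[\dot\mu\{\widetilde\alpha(\mathbf X_i)\}]$, and

$$\widetilde{\mathbf w}_i=\widetilde{\boldsymbol\Delta}_i\widehat{\boldsymbol\Sigma}(\mathbf X_i)^{-1}\widetilde{\boldsymbol\Delta}_i,\qquad
\widetilde{\mathbf Y}_i=\widetilde\alpha(\mathbf X_i)+\widetilde{\boldsymbol\Delta}_i^{-1}[\mathbf Y_i-\mu\{\widetilde\alpha(\mathbf X_i)\}].$$

For $a=2,3$, take one scoring step for the estimating equations of Liang and Zeger (1986):

$$Z_a=\operatorname*{argmin}_{f\in V}\sum_{i\in\mathcal D_a}\{\widetilde{\mathbf Y}_i-f(\mathbf X_i)\}^T\widetilde{\mathbf w}_i\{\widetilde{\mathbf Y}_i-f(\mathbf X_i)\}. \tag{4}$$

Define $\widehat{\mathcal I}_a$ on $V$ by $\langle f,\widehat{\mathcal I}_af\rangle=n_a^{-1}\sum_{i\in\mathcal D_a}f(\mathbf X_i)^T\widetilde{\mathbf w}_if(\mathbf X_i)$, and let $\widehat\Lambda=(n_2\widehat{\mathcal I}_2)^{-1}$.

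*Smoothing.* If a signal has second moment $Q$ and the noise has covariance $\Lambda$, then a linear rule $W$ has risk

$$F_A(W;Q,\Lambda)=\operatorname{tr}\big[\Omega_A\{(I-W)Q(I-W)^T+W\Lambda W^T\}\Omega_A\big].$$

A candidate $\nu$ consists of a nonempty $A\subseteq\widehat S$ and values $r_l'\in\{2,\ldots,k\}$ and $L_l'\in\{1/k,2/k,\ldots,k\}$ for $l\in\widehat S$. Let $|f|_{r,K}$ be the $L_2$ distance from $f^{(r)}$ to the polynomials of degree at most $K$. Let $\mathcal Q_\nu$ be the set of operators $\sum_b\Pi h^b\otimes\Pi h^b$, where $(h^b)$ is a finite family of additive functions of the selected covariates with

$$\sum_b|h_l^b|^2_{r_l',k}\le L_l'\qquad(l\in\widehat S).$$

Concatenating rescaled families shows that $\mathcal Q_\nu$ is convex. Let $\mathcal W$ be the compact convex set of linear maps of $V$ that are contractions for the norm $\|\widehat\Lambda^{-1/2}\cdot\|$. Solve the finite-dimensional convex problem

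$$\widehat W_\nu=\operatorname*{argmin}_{W\in\mathcal W}\ \sup_{Q\in\mathcal Q_\nu}F_A(W;Q,\widehat\Lambda). \tag{5}$$

*Tuning parameter selection.* For each $l\in\widehat S$, let $\widehat\alpha_l$ be the function among the $(\widehat W_\nu Z_2)_l$ that is closest in $L_2$ to $(Z_3)_l$. Let $\widehat\alpha_0=(Z_2)_0$, and set all other components to zero. Finally, project each component onto the $L_2$ ball of radius $k$. Ties are broken by a fixed measurable rule. We set $\widehat\alpha=0$ if $|\widehat S|>k$ or if some step is undefined.

The procedure uses neither $P^*$ nor the true values of $r_l$ and $L_l$.

**Theorem 2.** Under (C1)–(C4), uniformly over $P\in\mathcal P(\delta_0)$,

$$P\big(\{l\ge1:\widehat\alpha_l\ne0\}=S\big)\to1,\qquad E_P(\widehat\alpha_0-\alpha_0)^2=O(n^{-1}),$$

$$E_P\|\widehat\alpha_l-\alpha_l\|^2=O\big(n^{-2r_l/(2r_l+1)}\big)\qquad(l\in S).$$

At $P=P^*$, the last bound holds with $o$ in place of $O$.

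Thus a rough component does not slow the estimation of a smooth one. The last assertion is an instance of the pointwise superefficiency described by Brown, Low, and Zhao (1997). To attain the exact constant we need one more condition.

(C5) The matrix $\boldsymbol\Sigma^*$ is a continuous function, not depending on $n$, of $(X_j^{(l)}:j\le m,\ l\in S\cup S_0)$ on the closed unit cube.

For fixed $d$ one can take $S_0=\{1,\ldots,d\}$. No working correlation structure is then required to be correct.

**Theorem 3.** Assume (C1)–(C4). For every nonempty $A\subseteq S$, all radii $L_l>0$, and every $\delta\in(0,\delta_0]$,

$$\liminf_{n\to\infty}\ \inf_{\bar\alpha}\ \sup_{P\in\mathcal P(\delta)}\frac{\mathcal R_P(\bar\alpha,A)}{R_{n,A}}\ge1. \tag{6}$$

The infimum is over all estimators, including those that know $P^*$, $S$, $r_l$, and $L_l$. If (C5) also holds, then

$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal P(\delta)}\frac{\mathcal R_P(\widehat\alpha,A)}{R_{n,A}}=1. \tag{7}$$

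Taking $A=\{l\}$ gives exact minimaxity for each component. Taking $A=S$ gives it for the total integrated squared error, because the zero components add only $O(k^3e^{-k^2})$ to the risk. The proof of (6) uses only laws equivalent to $P^*$. The bound therefore still holds when the responses are restricted to be binary or to be counts.

### 3.3 An Explicit Constant

For an integer $q\ge1$ and a function $f$ on $[0,1]$, write $\mathbf f(u)=(f(u),f(u+1/q),\ldots,f(u+1-1/q))^T$ for $0\le u\le1/q$. By (C2) and the Radon–Nikodym theorem, there is a bounded symmetric $q\times q$ matrix function $\mathbf M_l$ such that, for all $f\in L_2[0,1]$,

$$\sum_{j,j'}E\Big[w_{jj'}f(X_j^{(l)})f(X_{j'}^{(l)})\,1\{q(X_j^{(l)}-X_{j'}^{(l)})\in\mathbb Z\}\Big]=\int_0^{1/q}\mathbf f(u)^T\mathbf M_l(u)\mathbf f(u)\,du. \tag{8}$$

The next condition allows a covariate to repeat its value, or to move by multiples of $1/q$, with positive probability.

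(C6) The joint law of the covariates indexed by $S\cup S_0$ does not depend on $n$, and the following holds for some $q$ and all $l,l'\in S$. For $l\ne l'$, each pair $(X_j^{(l)},X_{j'}^{(l')})$ has a square-integrable density. For $l=l'$, the restriction of its law to $\{(x,x'):q(x-x')\notin\mathbb Z\}$ has a square-integrable density. Each $\mathbf M_l$ has a continuous version on $[0,1/q]$.

Define Pinsker's value

$$\Phi_n(r,L,v)=\{(2r+1)L\}^{1/(2r+1)}\left\{\frac{r\,v}{\pi(r+1)\,n}\right\}^{2r/(2r+1)}.$$

**Theorem 4.** Under (C1)–(C6), each $\mathbf M_l$ is positive definite, and

$$R_{n,A}=\{1+o(1)\}\sum_{l\in A}\Phi_n(r_l,L_l,v_l),\qquad v_l=\int_0^{1/q}\operatorname{tr}\{\mathbf M_l(u)^{-1}\}\,du .$$

For $m=1$, the identity link, and constant variance $\sigma^2$, this gives $v_l=\sigma^2\int_0^1 1/f_l$, where $f_l$ is the density of the $l$th covariate. This agrees with the constant of Gregory, Mammen, and Wahl (2016).

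## 4. EXAMPLES

### 4.1 Example 1: Time-Varying and Cluster-Level Covariates

Assume (C1)–(C6) with $q=1$, and let $f_{jl}$ be the density of $X_j^{(l)}$. If the $l$th covariate has no ties within a cluster, then

$$v_l=\int_0^1\Big\{\sum_{j=1}^mE(w_{jj}\mid X_j^{(l)}=x)f_{jl}(x)\Big\}^{-1}dx .$$

The integrand has the form of the kernel variance factor of Wang (2003). Theorems 3 and 4 show that it governs the minimax risk over all estimators. If instead the covariate is constant within clusters, then

$$v_l=\int_0^1\big\{E(\mathbf 1^T\mathbf w\mathbf 1\mid X_1^{(l)}=x)f_{1l}(x)\big\}^{-1}dx .$$

### 4.2 Example 2: Three Designs With the Same Marginals

Take one covariate, the identity link, $m=5$, unit variances, and exchangeable correlation $0.7$. This is the error covariance $\boldsymbol\Sigma$ in the first simulation of Xue, Qu, and Zhou (2010). In each design of Table 1, every $X_j$ is uniform on $[0,1]$.

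Table 1. The constant $v$ under three within-cluster designs ($U$ is uniform)

| Design | $q$ | $\mathbf M(u)$ | $v$ |
|---|---|---|---|
| Independent $X_1,\ldots,X_5$ | 1 | $\operatorname{tr}\boldsymbol\Sigma^{-1}$ | 0.0735 |
| $X_j=U+(j-1)/5$ modulo 1 | 5 | $5\boldsymbol\Sigma^{-1}$ | 0.2 |
| $X_j=U$ | 1 | $\mathbf 1^T\boldsymbol\Sigma^{-1}\mathbf 1$ | 0.76 |

Uncorrelated errors give $v=0.2$ in all three designs. The same correlation therefore lowers the minimax constant, leaves it unchanged, or raises it, according to the design. The second design has no ties, yet the first formula of Example 1 would give the wrong value for it.

### 4.3 Example 3: A Lagged Covariate

Let $m=d=2$ and $S=\{1,2\}$, with the identity link, unit variances, and constant correlation $\rho\in(-1,1)$. Let $U_1,U_2,U_3$ be independent uniform exposures, and set $X_1=(U_2,U_1)$ and $X_2=(U_3,U_2)$. The two components are the effects of current and previous exposure. Each $X_j$ is uniform on the square, so (C2) holds, but (C6) fails. Direct calculation gives

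$$\langle h,\mathcal Ih\rangle=\frac{2h_0^2}{1+\rho}+\frac2{1-\rho^2}\big\{\|h_1\|^2+\|h_2\|^2-\rho\langle h_1,h_2\rangle\big\}.$$

Put $v=2(1-\rho^2)/(4-\rho^2)$. Completing the square shows that $\langle h,\mathcal Ih\rangle\ge\|h_1\|^2/v$, with equality when $h_0=0$ and $h_2=\rho h_1/2$.

Assume (C1) and (C3), with $r_1=r_2=r$ and $L_2\ge\rho^2L_1/4$. Every family in (2) satisfies $\mathbf G\succeq\mathbf G_{\{1\}}/v$. Every admissible choice of first components extends to an admissible family with equality. Lemma A.3, applied to one component, therefore gives

$$R_{n,\{1\}}=\{1+o(1)\}\Phi_n(r,L_1,v).$$

If $\alpha_2$ were known, it could be subtracted from the responses, and Example 1 would give $(1-\rho^2)/2$ in place of $v$. By Theorem 3, not knowing $\alpha_2$ multiplies the local minimax risk for $\alpha_1$ asymptotically by

$$(1-\rho^2/4)^{-2r/(2r+1)}.$$

This factor exceeds one whenever $\rho\ne0$, although the two covariates are independent at each visit.

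## 5. DISCUSSION

Under (C1)–(C5), ignorance of the relevant set, the smoothness, and the within-cluster covariance has no first-order cost in the local minimax risk. Ignorance of the other nonzero components also has no such cost under (C6), but it can have one otherwise.

The results have several limits. The cluster size and the number of relevant components are fixed, and those components are separated from zero. The lower bound is for the conditional mean model (1). A correctly specified variance function may carry further information, although for binary responses it adds no restriction. Our estimator differs from the penalized QIF estimator, and we make no claim about the constant of the latter. Finally, the tuning sequences were chosen to keep the proofs simple, and we have not studied their finite-sample behavior.

## APPENDIX: PROOFS OF THEOREMS

Constants $c,C>0$ do not depend on $n$, $\delta$, or $P\in\mathcal P(\delta_0)$. All $o(\cdot)$ and $O(\cdot)$ terms are uniform in $P$, and $n$ is large. By (C2)–(C4), the eigenvalues of $\mathbf w$ lie in $[c,C]$, and

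$$c\|h\|^2\le E|h(\mathbf X)|^2\le C\|h\|^2\quad(h\in\mathcal H),\qquad cI\preceq\mathcal I\preceq CI. \tag{A.1}$$

The Sobolev interpolation inequality gives $\|\alpha_l''\|+\|\alpha_l'\|_\infty\le C$. For a spline $g$ on $J$ equal subintervals and a function $f$ with $f''\in L_2$, we use the standard bounds (Schumaker 2007)

$$\|g\|_\infty\le CJ^{1/2}\|g\|,\qquad\|f-\Pi_Jf\|+J^{-1/2}\|f-\Pi_Jf\|_\infty\le CJ^{-2}\|f''\|. \tag{A.2}$$

In particular, an orthonormal basis $\mathbf B_l$ of one spline component satisfies $|\mathbf B_l(x)|^2\le CJ$.

Let $\zeta_1,\ldots,\zeta_{n'}$ be iid in a Hilbert space with $\|\zeta_i\|\le B$. For $t\ge1$, the bounded differences inequality gives

$$P\big\{\|\bar\zeta-E\zeta_1\|>3B(t/n')^{1/2}\big\}\le e^{-t}. \tag{A.3}$$

### Three Analytic Lemmas

Identify a family $(h^b)$ with the map $H\theta=\sum_b\theta_bh^b$, and put $Q=HH^T$. Let $\Lambda$ be positive and bounded, with a bounded inverse. Let $\mathcal B_A(Q,\Lambda)$ be the infimum of $F_A(W;Q,\Lambda)$ over $W$ of finite rank.

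**Lemma A.1.**

(a) The infimum is attained at $W_Q=Q(Q+\Lambda)^{-1}$, which is a contraction for the norm $\|\Lambda^{-1/2}\cdot\|$, and

$$\mathcal B_A(Q,\Lambda)=\operatorname{tr}\{\Omega_AH(\mathbf I+H^T\Lambda^{-1}H)^{-1}H^T\Omega_A\}.$$

Thus the trace in (2) equals $\mathcal B_A\{Q,(n\mathcal I)^{-1}\}$.

(b) $\mathcal B_A$ is nondecreasing in each argument, and $\mathcal B_A(tQ,t\Lambda)=t\mathcal B_A(Q,\Lambda)$.

(c) A change of rank $e$ in $Q$ changes $\mathcal B_A$ by at most $e\|\Lambda\|$. Changing all members of a family by elements of one $e$-dimensional space changes it by at most $2e\|\Lambda\|$.

(d) If $\Lambda^{-1}-\Lambda'^{-1}$ has rank $e$, then $|\mathcal B_A(Q,\Lambda)-\mathcal B_A(Q,\Lambda')|\le e\max(\|\Lambda\|,\|\Lambda'\|)$.

*Proof.* Completing the square gives

$$(I-W)Q(I-W)^T+W\Lambda W^T=B+(W-W_Q)(Q+\Lambda)(W-W_Q)^T,$$

where

$$B=\Lambda-\Lambda(Q+\Lambda)^{-1}\Lambda=H(\mathbf I+H^T\Lambda^{-1}H)^{-1}H^T.$$

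Also $\Lambda^{-1/2}W_Q\Lambda^{1/2}=\bar Q(\bar Q+I)^{-1}$ with $\bar Q=\Lambda^{-1/2}Q\Lambda^{-1/2}$. This proves (a). Part (b) is inherited from $F_A$.

For (c) and (d), note that $0\preceq B\preceq\Lambda$ and that inversion preserves the rank of a difference. The first expression for $B$ shows that it changes by rank at most $e$ in (c), and the second does so in (d). A trace is at most the rank times the operator norm. Finally, if $H'=H+D$ with $D$ of rank at most $e$, then $Q'-Q=DH'^T+HD^T$ has rank at most $2e$. ∎

**Lemma A.2.** For $2\le r\le K$ there is a linear map $f\mapsto u=\mathcal T_{r,K}f$, defined when $f^{(r)}\in L_2$, such that $f-u$ is a polynomial of degree at most $K+r$, $\int_0^1u=0$, and

$$\|u''\|\le\|u^{(r)}\|=|f|_{r,K}\le\|f^{(r)}\|,\qquad\|u\|_\infty\le\varepsilon_{r,K}\|u^{(r)}\|.$$

Here $\varepsilon_{r,K}\to0$ as $K\to\infty$ with $r$ fixed.

*Proof.* Let $g$ be $f^{(r)}$ minus its projection onto the polynomials of degree at most $K$, and put

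$$u(x)=\int_0^1\frac{(x-y)_+^{r-1}}{(r-1)!}\,g(y)\,dy.$$

Then $u^{(r)}=g$ and $\int u=\int(1-y)^rg(y)\,dy/r!=0$. For $j<r$ we have $u^{(j)}(0)=0$, so $\|u^{(j)}\|\le\|u^{(j+1)}\|$. Moreover, $|u(x)|$ is at most $\|g\|$ times the $L_2$ distance from the kernel to the polynomials of degree at most $K$. As $x$ varies, the kernels form a compact subset of $L_2$. These distances therefore tend to zero uniformly. ∎

**Lemma A.3.** Let $\mathbf M_l$, $l\in S$, be any continuous positive definite $q\times q$ matrix functions on $[0,1/q]$. Define $v_l$ as in Theorem 4, and define $\mathcal M$ by

$$\langle h,\mathcal Mh\rangle=h_0^2+\sum_{l\in S}\int_0^{1/q}\mathbf h_l^T\mathbf M_l\mathbf h_l\,du.$$

With $\mathcal M$ in place of $\mathcal I$, the value of (2) is $\{1+o(1)\}\sum_{l\in A}\Phi_n(r_l,L_l,v_l)$.

*Proof.* Block diagonal rules $W$ show that the value is at most the sum of the values for the single components in $A$. Block diagonal $Q$ gives the reverse inequality. We therefore treat one component and drop $l$. The trace in (2) depends only on Gram matrices, so we may work in all of $L_2[0,1]$.

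By Lemma A.1(b) and uniform continuity, it suffices to treat $\mathbf M$ that is constant on each of finitely many equal subintervals of $[0,1/q]$. Their translates divide $[0,1]$ into cells of length $\ell$.

Replace the centered Sobolev class by the functions that, on each cell, are periodic Sobolev functions with mean zero. Their squared seminorms are summed over cells. To pass to the new class, subtract from $f^{(r)}$ its average on each cell and integrate periodically $r$ times. To pass back, integrate the piecewise $r$th derivative $r$ times over $[0,1]$ and center. Neither map increases the seminorm, and each changes a function by a piecewise polynomial of degree at most $r$. By Lemma A.1(c), the replacement changes the value by $O(1/n)$.

On each group of $q$ translated cells, an orthogonal change of the $q$ coordinates diagonalizes $\mathbf M$. It preserves both the norm and the seminorm. Now use the trigonometric basis on each cell. Coordinate $i$ has a frequency $\omega_i\in\{2\pi/\ell,4\pi/\ell,\ldots\}$ and noise variance $\sigma_i^2/n$, where $\sigma_i^2$ is the corresponding eigenvalue of $\mathbf M^{-1}$. Each frequency occurs twice per cell, and the constraint is $\sum_i\omega_i^{2r}Q_{ii}\le L$.

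The rest is Pinsker's calculation. Put $z_i=(\omega_i/\bar\omega)^r$ and $t_i=n^{-1}\sigma_i^2(z_i^{-1}-1)_+$, with $\bar\omega$ chosen so that $\sum_i\omega_i^{2r}t_i=L$. For $W=\operatorname{diag}\{(1-z_i)_+\}$ and every feasible $Q$,

$$F_A(W;Q,\Lambda)\le L\bar\omega^{-2r}+\frac1n\sum_i\sigma_i^2(1-z_i)_+^2=\frac1n\sum_i\sigma_i^2(1-z_i)_+ .$$

The right side equals $\mathcal B_A$ at $Q=\operatorname{diag}(t_i)$, so it is the value. Since $\bar\omega\to\infty$, Riemann sums give

$$L\sim\frac{v\,r\,\bar\omega^{2r+1}}{\pi n(r+1)(2r+1)},\qquad\frac1n\sum_i\sigma_i^2(1-z_i)_+\sim\frac{v\,r\,\bar\omega}{\pi n(r+1)}.$$

Eliminating $\bar\omega$ gives $\Phi_n(r,L,v)$. ∎

Take $\mathcal M=I$ and use (A.1) and Lemma A.1(b). For large $n$, and with $c,C$ not depending on the radii,

$$c\sum_{l\in A}\Phi_n(r_l,L_l,1)\le R_{n,A}\le C\sum_{l\in A}\Phi_n(r_l,L_l,1). \tag{A.4}$$

In particular, $k^e/n=o(R_{n,A})$ for every fixed $e$.

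### Proof of Theorem 1

We follow the usual lasso argument (Bühlmann and van de Geer 2011). Consider (3) with a nonrandom $D\supseteq S$. Let $\mathcal L$ be its unpenalized part, $f^\circ=\Pi_J\alpha$, and $t=k^2+2\log\{(|D|+1)(J+p)\}$.

By (A.2), the density bound, and the conditional second moment bound, each block of $E\nabla\mathcal L(f^\circ)$ has norm at most $C(J^{-2}+\tau^{-1})$. In orthonormal bases, each coordinate of $\nabla\mathcal L(f^\circ)$ is an average of iid terms with variance at most $C$ and absolute value at most $C\tau J^{1/2}$. Apply Bernstein's inequality to every coordinate. With probability at least $1-Ce^{-k^2}$, all blocks of the gradient have norm at most

$$C\{J^{-2}+\tau^{-1}+(Jt/n')^{1/2}+\tau Jt/n'\}. \tag{A.5}$$

Apply (A.3), in the Frobenius norm, to every block of the Gram matrix. With probability at least $1-Ce^{-k^2}$,

$$\Big|\frac1{n'}\sum_i|h(\mathbf X_i)|^2-E|h(\mathbf X)|^2\Big|\le CJ(t/n')^{1/2}\|h\|_+^2\qquad\text{for all }h\in V_J(D). \tag{A.6}$$

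In the first fit $t=o(n/k^4)$, so (A.5) is $o(1/k)$. In the second fit, run with $D=S$, we have $t=O(k^2)$, so (A.5) is $O(k^3n^{-7/20})$. In both cases (A.5) is at most $\lambda/2$, the coefficient in (A.6) is at most $c_1/32$, and $J^{1/2}\lambda\to0$.

Suppose that $\|h\|_\infty\le1$ and that (3) is no larger at $f^\circ+h$ than at $f^\circ$. Put $x=\sum_{l\in S\cup\{0\}}\|h_l\|$ and $y=\|h\|_+-x$. Since $\|f^\circ\|_\infty\le C$, Taylor's theorem and (C4) give

$$\frac c{n'}\sum_i|h(\mathbf X_i)|^2+\frac\lambda2y\le\frac{3\lambda}2x.$$

Hence $y\le3x$. By (C2) and (A.6), the average of $|h(\mathbf X_i)|^2$ is at least $c_1x^2/2$. It follows that $\|h\|_+\le C_0\lambda$ for a constant $C_0$.

On the sphere $\|h\|_+=2C_0\lambda$, (A.2) gives $\|h\|_\infty\le1$. The criterion is therefore strictly larger on this sphere than at its center. By convexity, minimizers exist and all lie inside the sphere.

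For the first fit, every component is thus estimated within $C/k$. Since $\|\alpha_l\|\ge\|\alpha_l^*\|/2$ for $l\in S$, we obtain $\widehat S=S$. On this event the second fit is the one run with $D=S$, and its two error bounds follow from (A.2). ∎

### Two Lemmas on the Final Estimator

Run the procedure with $S$ in place of $\widehat S$. The actual and modified estimators agree when $\widehat S=S$, and their components have norm at most $k$. Their risks on $\mathcal H$ thus differ by $O(k^2e^{-k^2})$, so it suffices to analyze the modified estimator.

Let $\mathcal I_V$ be the compression of $\mathcal I$ to $V=V_N(S)$. Let $\mathcal G$ be the $\sigma$-field generated by the data in $\mathcal D_1$ and all covariates.

**Lemma A.4.** There is an event $\mathcal E\in\mathcal G$ with $P(\mathcal E^c)\le Ce^{-k^2}$ on which, for $a=2,3$,

$$Z_a=\Pi\alpha+\beta_a+\xi_a .$$

Here $\beta_a$ is $\mathcal G$-measurable and $E(\|\beta_a\|^21_{\mathcal E})=o(1/n)$. Given $\mathcal G$, the terms $\xi_2$ and $\xi_3$ are independent with mean zero, and

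$$\kappa^{-1}\mathcal I_V\preceq\widehat{\mathcal I}_a\preceq\kappa\mathcal I_V,\qquad\operatorname{Var}(\xi_a\mid\mathcal G)\preceq\kappa^2(n_a\widehat{\mathcal I}_a)^{-1}.$$

One can take $\kappa\ge1$ to be a constant that does not depend on the radii. Under (C5), for small $\delta$ and $P\in\mathcal P(\delta)$, one can take $\kappa=1+C\delta+o(1)$.

*Proof.* Call a cube heavy if its probability is at least $n^{-1/2}$. There are at most $k^C$ cubes, so the other cubes have total probability at most $k^Cn^{-1/2}$.

Apply the binomial tail bound to the counts and Hoeffding's inequality within cubes. With probability at least $1-Ce^{-k^2}$, every heavy cube contains at least $n^{1/2}/(4k)$ clusters of $\mathcal D_1$, and the empirical first and second moments of $[\mathbf Y]_k$ on it are within $n^{-1/8}$ of their expectations. Clipping changes the covariance by $o(1)$, because $E(|\mathbf Y-[\mathbf Y]_k|^2\mid\mathbf X)\le Ck^{-\gamma}$. Hence, uniformly on heavy cubes,

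$$\widehat{\boldsymbol\Sigma}=\operatorname{Var}_P(\mathbf Y\mid\text{cube})+o(1),$$

and this matrix has eigenvalues in $[c,C]$. The conditional mean varies by $O(1/k)$ on a cube. Under (C5), uniform continuity therefore gives $\|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma^*\|\le\delta+o(1)$ on heavy cubes.

Condition on data in $\mathcal D_1$ for which these statements and the error bounds of Theorem 1 hold. Put

$$\widetilde{\mathbf v}=\widetilde{\boldsymbol\Delta}\widehat{\boldsymbol\Sigma}^{-1}\operatorname{Var}_P(\mathbf Y\mid\mathbf X)\widehat{\boldsymbol\Sigma}^{-1}\widetilde{\boldsymbol\Delta},$$

and define $\widehat{\mathcal V}_a$ as $\widehat{\mathcal I}_a$ with $\widetilde{\mathbf v}$ in place of $\widetilde{\mathbf w}$. On heavy cubes, both weight matrices have eigenvalues in $[c,C]$. Under (C5), both are within $C\delta+o(1)$ of $\mathbf w$ there. Everywhere, their norms are at most $Ck^2$.

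For $h\in V$, (A.2) shows that the remaining cubes contribute at most

$$Ck^CNn^{-1/2}\|h\|^2=o(1)\|h\|^2$$

to the expected quadratic form with any of the three weights. By (A.3), $\widehat{\mathcal I}_a$ and $\widehat{\mathcal V}_a$ are within $Ck^3Nn_a^{-1/2}=o(1)$ of their expectations, except with probability $Ce^{-k^2}$. These events together define $\mathcal E$. By (A.1), both operators lie between $\kappa^{-1}\mathcal I_V$ and $\kappa\mathcal I_V$ on $\mathcal E$.

Let $\xi_a$ be the fit (4) to the vectors $\widetilde{\mathbf Y}_i-E(\widetilde{\mathbf Y}_i\mid\mathcal G)$. Its conditional covariance is $n_a^{-1}\widehat{\mathcal I}_a^{-1}\widehat{\mathcal V}_a\widehat{\mathcal I}_a^{-1}$, which satisfies the stated bound.

Let $\beta_a$ be the fit to the vectors $\mathbf d_i=E(\widetilde{\mathbf Y}_i\mid\mathcal G)-\Pi\alpha(\mathbf X_i)$. Taylor's theorem gives

$$|d_{ij}|\le|\alpha-\Pi\alpha|(X_{ij})+C|\widetilde\alpha-\alpha|^2(X_{ij}).$$

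A weighted least squares fit is a contraction in the weighted empirical norm. Hence $\|\beta_a\|^2\le Ckn_a^{-1}\sum_i|\mathbf d_i|^2$ on $\mathcal E$. Given the data in $\mathcal D_1$, the right side has expectation at most

$$Ck\big(N^{-4}+\|\widetilde\alpha-\alpha\|_\infty^2\|\widetilde\alpha-\alpha\|^2\big)\le Ck^{17}n^{-11/10}=o(1/n).$$

This proves the lemma. ∎

**Lemma A.5.** With $\kappa$ as in Lemma A.4, $\mathcal R_P(\widehat\alpha,A)\le\{\kappa^3+o(1)\}R_{n,A}$.

*Proof.* *Step 1: A suitable candidate.* Polynomials are dense in $L_2$, so

$$|\alpha_l|_{r_l,k}\le L_l^{1/2}+|\alpha_l^*|_{r_l,k}=L_l^{1/2}+o(1).$$

There is thus a candidate $\nu$ with the given $A$, $r_l'=r_l$, and $L_l\le L_l'\to L_l$, such that $\Pi\alpha\otimes\Pi\alpha\in\mathcal Q_\nu$ for all $P\in\mathcal P(\delta_0)$. Let $R'$ be the value of (2) with radii $L_l'$. Lemma A.1(b) gives $R'=\{1+o(1)\}R_{n,A}$.

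The function $F_A$ is continuous, convex in $W$ on the compact convex set $\mathcal W$, and affine in $Q$ on the convex set $\mathcal Q_\nu$. Under these conditions the minimax theorem of Sion (1958) allows the minimum and supremum in (5) to be interchanged. Each $W_Q$ lies in $\mathcal W$, so the value of (5) is $\sup_{\mathcal Q_\nu}\mathcal B_A(Q,\widehat\Lambda)$. On $\mathcal E$, Lemmas A.1(b) and A.4 give

$$E\big[\|\Omega_A\{\widehat W_\nu(\Pi\alpha+\xi_2)-\Pi\alpha\}\|^2\mid\mathcal G\big]\le\kappa^3\frac n{n_2}\sup_{Q\in\mathcal Q_\nu}\mathcal B_A\{Q,(n\mathcal I_V)^{-1}\}. \tag{A.7}$$

*Step 2: Comparison with (2).* Let $(h^b)$ generate $Q\in\mathcal Q_\nu$. Form $u^b$ by dropping the intercept of $h^b$ and applying $\mathcal T_{r_l,k}$ to each component. The family $(u^b)$ is admissible for $R'$. The differences $\Pi h^b-\Pi u^b$ lie in one space of dimension $O(k)$. By Lemma A.1(c), replacing $\Pi h^b$ by $\Pi u^b$ changes $\mathcal B_A$ in (A.7) by $O(k/n)$.

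Let $W$ be the rule of Lemma A.1(a) on $\mathcal H$ for $(u^b)$ and $\Lambda=(n\mathcal I)^{-1}$. By (A.1), $\|W\|\le C$. Let $u=\sum_b\theta_bu^b$ with standard normal $\theta$. Let $\xi\in V$ be independent of $u$, with mean zero and covariance $(n\mathcal I_V)^{-1}$. Extended by zero to $\mathcal H$, this covariance is at most $\Lambda$, because

$$\langle\Pi g,\mathcal I_V^{-1}\Pi g\rangle=\sup_{h\in V}\{2\langle g,h\rangle-\langle h,\mathcal Ih\rangle\}\le\langle g,\mathcal I^{-1}g\rangle.$$

Apply the rule $\Pi W$ on $V$. Since $\Pi$ commutes with $\Omega_A$,

$$\Omega_A\{\Pi W(\Pi u+\xi)-\Pi u\}=\Pi\Omega_A\{W(u+\xi)-u\}-\Pi\Omega_AW(u-\Pi u).$$

The first term has mean square at most $R'$. The second has mean square $O(N^{-4})$ by (A.2) and Lemma A.2. By (A.4), the supremum in (A.7) is therefore at most $\{1+o(1)\}R_{n,A}$.

On $\mathcal E$ every member of $\mathcal W$ has norm at most $C$, so the term $\widehat W_\nu\beta_2$ is negligible. We obtain

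$$E\big\{\|\Omega_A(\widehat W_\nu Z_2-\Pi\alpha)\|^21_{\mathcal E}\big\}\le\{\kappa^3+o(1)\}R_{n,A}. \tag{A.8}$$

*Step 3: Tuning.* Fix $l\in A$ and put $f=\Pi\alpha_l$. Let $T_l$ be the maximum of $|\langle(Z_3)_l-f,e\rangle|$ over the normalized nonzero differences $e$ of candidate functions for component $l$. Set $T_l=0$ if there are none.

There are at most $2^sk^{3s}$ candidates, and they are determined by $\mathcal G$ and the data in $\mathcal D_2$. Bound the maximum of the squared noise terms by their sum. Lemma A.4 then gives

$$E(T_l^21_{\mathcal E})\le Ck^{6s+1}/n=o(R_{n,A}).$$

Let $\widehat g$ be the chosen candidate function and $g$ any other. By the definition of $\widehat g$,

$$\|\widehat g-f\|^2-\|g-f\|^2\le2\langle(Z_3)_l-f,\widehat g-g\rangle\le2T_l(\|\widehat g-f\|+\|g-f\|).$$

Hence $\|\widehat g-f\|\le\|g-f\|+2T_l$. Take $g=(\widehat W_\nu Z_2)_l$ for each $l\in A$, and combine this inequality with (A.8) by Minkowski's inequality. The error $\|\alpha-\Pi\alpha\|^2=O(N^{-4})$ is negligible. The final projection does not increase the distance to $\alpha_l$, and $\mathcal E^c$ contributes $O(k^2e^{-k^2})$. ∎

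### Proof of Theorem 2

Lemma A.5 with $A=\{l\}$ and (A.4) give the rate for $\widehat\alpha_l$. Lemma A.4 with $a=2$ gives the rate for the intercept. The zero components are estimated as zero when $\widehat S=S$. By Markov's inequality and $\|\alpha_l\|\ge\|\alpha_l^*\|/2$, the others have nonzero estimates with probability tending to one.

The law $P^*$ belongs to $\mathcal P(\delta_0)$ for every choice of radii, and the estimator does not depend on that choice. Thus

$$\limsup_{n\to\infty}n^{2r_l/(2r_l+1)}E_{P^*}\|\widehat\alpha_l-\alpha_l^*\|^2\le CL_l^{1/(2r_l+1)},$$

where $C$ does not depend on the radii. Let $L_l\downarrow0$. ∎

### Proof of Theorem 3

Under (C5), Lemma A.5 bounds the limit superior in (7) by $(1+C\delta)^3$. It remains to prove (6). Fix $\delta$ and $\epsilon\in(0,1/2)$.

*Step 1: A least favorable family.* Under $P^*$, put $\mathbf e=\mathbf Y-\mu\{\alpha^*(\mathbf X)\}$ and

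$$\boldsymbol\psi=\mathbf e1(|\mathbf e|\le t)-E\{\mathbf e1(|\mathbf e|\le t)\mid\mathbf X\},\qquad\boldsymbol\Xi=E\{\mathbf e\mathbf e^T1(|\mathbf e|\le t)\mid\mathbf X\}.$$

Then $|\boldsymbol\psi|\le2t$, $E(\mathbf e\boldsymbol\psi^T\mid\mathbf X)=\boldsymbol\Xi$, and $E(\boldsymbol\psi\boldsymbol\psi^T\mid\mathbf X)\preceq\boldsymbol\Xi$. By (C3), we can fix $t\ge1$ so that $\boldsymbol\Xi\succeq(1-\epsilon)\boldsymbol\Sigma^*$ almost surely.

For $\eta\in(0,1)$, let $\chi$ be a smooth function with $\chi(x)=x$ on $[-\eta,\eta]$, $|\chi|\le2\eta$, and $|\chi'|\le1$. For bounded $h\in\mathcal H$ define

$$\mathbf D_h=\mu[\alpha^*(\mathbf X)+\chi\{h(\mathbf X)\}]-\mu\{\alpha^*(\mathbf X)\},\qquad\frac{dP_h}{dP^*}=1+\mathbf D_h^T\boldsymbol\Xi^{-1}\boldsymbol\psi .$$

This density has conditional mean one and differs from one by at most $Ct\eta$. Under $P_h$ the conditional mean of $\mathbf e$ is exactly $\mathbf D_h$, and its conditional covariance is within $Ct\eta$ of $\boldsymbol\Sigma^*$. Fix $\eta$ so that both $\eta$ and $Ct\eta$ are at most $\min(\epsilon,\delta)$.

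Call $h$ *good* if $\|h\|_\infty\le\eta$ and $\|h_l^{(r_l)}\|^2\le L_l$ for all $l\in S$. For good $h$, the law $P_h$ belongs to $\mathcal P(\delta)$ and has additive function $\alpha^*+h$.

Let $\dot{\mathbf D}_h$ be the diagonal matrix of derivatives of $\mathbf D_h$ with respect to $h(\mathbf X)$. The Fisher information at $h$ in a bounded direction $g\in\mathcal H$ is at most

$$(1-\epsilon)^{-2}E\{g(\mathbf X)^T\dot{\mathbf D}_h(\boldsymbol\Sigma^*)^{-1}\dot{\mathbf D}_h\,g(\mathbf X)\}. \tag{A.9}$$

By (A.1), this is always at most $C\langle g,\mathcal Ig\rangle$. For good $h$ we have $\|\dot{\mathbf D}_h-\boldsymbol\Delta\|\le C\eta$, so it is at most $(1+C\epsilon)\langle g,\mathcal Ig\rangle$.

*Step 2: A concentrated prior.* Fix $K\ge\max_lr_l$ with $\sum_l\varepsilon_{r_l,K}L_l^{1/2}\le\eta$. Choose an admissible family whose value in (2) is at least $(1-\epsilon)R_{n,A}$. Drop its intercepts, apply $\mathcal T_{r_l,K}$ to its components, and call the result $H$. This family is admissible, and its value has changed by $O(1/n)$. By Lemma A.2, $H\theta$ is good whenever it satisfies the Sobolev constraints.

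Write $\|(H\theta)_l^{(r_l)}\|^2=L_l\,\theta^T\mathbf C_l\theta$, so that $\operatorname{tr}\mathbf C_l\le1$. Let $\boldsymbol\Gamma$ project onto the eigenvectors of $\sum_l\mathbf C_l$ with eigenvalues at most $k^{-2}$. Then $\mathbf I-\boldsymbol\Gamma$ has rank at most $sk^2$. Put $H_1=(1-\epsilon)^{1/2}H\boldsymbol\Gamma$. Lemma A.1 gives

$$\mathcal B_A\{H_1H_1^T,(n\mathcal I)^{-1}\}\ge(1-\epsilon)^2R_{n,A}-O(k^2/n). \tag{A.10}$$

Let $\theta$ be standard normal. The matrix $\boldsymbol\Gamma\mathbf C_l\boldsymbol\Gamma$ has trace at most one and eigenvalues at most $k^{-2}$. For $z=\epsilon k^2/4$, it follows that

$$E\exp(z\,\theta^T\boldsymbol\Gamma\mathbf C_l\boldsymbol\Gamma\theta)\le\exp\{z/(1-\epsilon/2)\}.$$

Apply Markov's inequality at the level $1/(1-\epsilon)$. The probability $\pi_n$ that $H_1\theta$ is not good satisfies $\pi_n\le s\exp(-\epsilon^2k^2/8)$.

*Step 3: The Bayes risk.* Draw $\theta$, and then draw $n$ clusters from $P_{H_1\theta}$. Given any estimator $\bar\alpha$, let $\bar g$ be the projection of $\Omega_A(\bar\alpha-\alpha^*)$ onto the ball of radius $\eta$ in $\Omega_A\mathcal H$. The projection does not increase the loss when $H_1\theta$ is good. Since $E\|H_1\theta\|^4\le C$, the Cauchy–Schwarz inequality gives

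$$E\|\bar g-\Omega_AH_1\theta\|^2\le\sup_{P\in\mathcal P(\delta)}\mathcal R_P(\bar\alpha,A)+C\pi_n^{1/2}. \tag{A.11}$$

We bound the left side by the van Trees argument (Gill and Levit 1995). Let $\mathbf U$ be the gradient in $\theta$ of the log joint density of $\theta$ and the data. For each $n$, the likelihood ratio is bounded above and away from zero and has a bounded gradient. Integration by parts therefore gives

$$E\{(\bar g-\Omega_AH_1\theta)\mathbf U^T\}=\Omega_AH_1 .$$

The prior score and the cluster scores are uncorrelated, so (A.9) gives

$$E\mathbf U\mathbf U^T\preceq\mathbf I+(1+C\epsilon+C\pi_n)\,nH_1^T\mathcal IH_1 .$$

Project the error onto the span of the coordinates of $\mathbf U$. By Lemma A.1(a),

$$E\|\bar g-\Omega_AH_1\theta\|^2\ge\operatorname{tr}\{\Omega_AH_1(E\mathbf U\mathbf U^T)^{-1}H_1^T\Omega_A\}\ge\frac{\mathcal B_A\{H_1H_1^T,(n\mathcal I)^{-1}\}}{1+C\epsilon+C\pi_n}.$$

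Combine this with (A.4), (A.10), and (A.11). The left side of (6) is at least $(1-\epsilon)^2/(1+C\epsilon)$, where $C$ does not depend on $\epsilon$. Letting $\epsilon\downarrow0$ proves (6), and hence (7). ∎

### Proof of Theorem 4

The relation $q(X_j^{(l)}-X_{j'}^{(l)})\in\mathbb Z$ divides $\{1,\ldots,m\}$ into equivalence classes. The left side of (8) is the expected sum of the quadratic forms of the corresponding principal submatrices of $\mathbf w$. It is therefore at least $c\sum_jEf(X_j^{(l)})^2$, which by (A.1) is at least $c'\|f\|^2$ for some $c'>0$. Since $f\in L_2[0,1]$ is arbitrary and $\mathbf M_l$ is continuous, $\mathbf M_l\succeq c'\mathbf I$.

Let $\mathcal M$ be the operator of Lemma A.3. The terms of $\mathcal I-\mathcal M$ that involve the intercept have finite rank. By (C6) and the boundedness of $\mathbf w$, the remaining terms are compressions of integral operators with square-integrable kernels. Thus $\mathcal I-\mathcal M$ is a compact self-adjoint operator that does not depend on $n$.

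For each $\epsilon\in(0,1)$ there is consequently an operator $\mathcal I'$ such that $\mathcal I-\mathcal I'$ has finite rank and

$$(1-\epsilon)\mathcal M\preceq\mathcal I'\preceq(1+\epsilon)\mathcal M.$$

By Lemma A.1(d), replacing $\mathcal I$ by $\mathcal I'$ changes (2) by $O(1/n)$. By Lemma A.1(b), the ratio of the values for $\mathcal I'$ and $\mathcal M$ lies between $(1+\epsilon)^{-1}$ and $(1-\epsilon)^{-1}$. Apply Lemma A.3 and let $\epsilon\downarrow0$. ∎
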